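\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\title[Universal Approximation by Interpolation]{An Elementary Proof of Universal Approximation of Integral Operators with Generalized Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Zappala and Bagherian that generalized transformers are universal approximators of integral operators between H\"older spaces. The proof consists of linear interpolation in one variable and an explicit partition of unity. It uses no quadrature, no equivariance argument, and no earlier universality theorem. It needs only continuity of the kernel, applies with or without layer normalization, and produces one model that works for all $p$-norms and all discretizations.
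\end{abstract}

\maketitle

\section{Introduction}

The aim of operator learning is to represent maps between function spaces by trainable models. The first theoretical question about such a model is whether it can approximate a given class of operators to any accuracy. An early positive answer is due to Chen and Chen \cite{CC}, whose construction underlies the DeepONet architecture \cite{Lu}.

For transformers \cite{Vas}, this question was first studied on sequences of fixed length. Yun et al.\ \cite{Yun} proved that, for each $1\le p<\infty$, transformers approximate continuous, compactly supported, permutation equivariant maps in $L^p$. Their proof quantizes the input, uses hardmax attention to give each token a label identifying its context, memorizes the outputs, and then passes from hardmax to softmax. Uniform bounds for H\"older targets are obtained in \cite{Jiao}. For operators, universality has been proved for transformers with an encoder and a decoder \cite{Shih}, for continuum attention \cite{Cal}, and for transformers acting on graphs of functions \cite{Graph}, the last by way of the universality theorem of \cite{FHP}.

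Zappala and Bagherian \cite{ZB} consider \emph{generalized transformers}, in which several transformers are combined by a partition of unity on the space of inputs. Their main result \cite[Theorem~3.6]{ZB} is that these models approximate Urysohn integral operators on compact subsets of a H\"older space. Theirs is the only earlier proof of this statement that we know. It replaces the integral by a quadrature, shows that the resulting map of $n$ variables is equivariant, applies the theorem of \cite{Yun} at finitely many inputs, and glues the approximants together.

The purpose of this article is to prove the same theorem without the first three of these steps. Once the input $y$ is fixed, the map to be approximated is
\[
(x_1,\ldots,x_n)\longmapsto \big(f(x_1),\ldots,f(x_n)\big),\qquad f=T(y).
\]
The tokens do not interact, so it is enough to interpolate one function of one variable, and a single feedforward layer does that. The resulting error is uniform, which reduces the gluing estimate to the triangle inequality. It also gives one model for all $p\geq1$, whereas the argument in \cite{ZB} chooses the transformers after $p$.

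The ingredients are not new. The gluing step is that of \cite[Lemma~3.5]{ZB}, and we carry it out with the weights of Leray and Schauder \cite{LS}, which were used for operator learning in \cite{Z}. A related localization appears in \cite{Kra}. Writing a polygonal function as a sum of hinge functions goes back to Lebesgue \cite{Leb}. That skip connections allow attention to be switched off is noted in \cite{Yun}. Padding by constant coordinates of mean zero is used in \cite[Appendix~J]{Hor} to make layer normalization nearly linear; we use similar padding, but compensate for the normalization exactly. Our contribution is the reduction to one variable, which makes these elementary tools sufficient.

Section~\ref{sec:pre} fixes the notation and the models. Section~\ref{sec:transformer} contains the proof, followed by an extension to noncompact sets and Lebesgue spaces. Section~\ref{sec:fp} discusses the scope of the result.

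\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
Let $X=C^{k,\alpha}([a,b])$, with norm $\|\cdot\|_X$ and open balls $B(u,r)$. We write $\|\cdot\|_\infty$ for the uniform norm on $[a,b]$, $v^i$ for the $i^{\rm th}$ entry of a vector $v$, and $s_+=\max(s,0)$, applied entrywise to vectors. The Urysohn operator with continuous kernel $G:\mathbb R\times[a,b]^2\to\mathbb R$ is
\[
T(y)(x)=\int_a^b G(y(t),x,t)\,dt .
\]
In \cite{ZB} it is also assumed that $k\geq 1$, that $G$ is continuously differentiable in its first and third variables, and that $T(X)\subset X$. We do not need these assumptions.

A discretization $a=t_0<\cdots<t_n=b$ determines the box $\Omega=[t_0,t_1]\times\cdots\times[t_{n-1},t_n]$, whose volume we denote by $|\Omega|$. For $\mathbf x=(x_1,\ldots,x_n)\in\Omega$ we set $T^i(y)(\mathbf x)=T(y)(x_i)$.

\subsection{Transformers}
We only need transformers with one layer. Without positional encoding, such a transformer $W$ acts on real sequences of any length $n$ by
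\[
e_i=E(x_i),\qquad v_i=N\big(e_i+A_i(e_1,\ldots,e_n)\big),\qquad W^i(\mathbf x)=R\big(N(v_i+F(v_i))\big).
\]
Here $E:\mathbb R\to\mathbb R^d$ is an affine embedding and $R:\mathbb R^d\to\mathbb R$ is a linear readout. The map $A$ is multi-head self-attention, which vanishes when its output matrix $W^O$ is zero. The map $F(v)=(vP+b_1)_+Q+b_2$ is a feedforward network with one hidden layer of any width. A positional encoding, when present, adds a fixed vector $\mathbf p_i$ to $e_i$.

There are two conventions for $N$, and all our results hold for both. In the model of \cite{Yun}, which is used in the proofs of \cite{ZB}, $N$ is the identity. In \cite{Vas} and \cite[Section~2.4]{ZB} it is layer normalization, which with unit gain and zero bias reads
\[
N(v)=\frac{v-\bar v}{\sqrt{d^{-1}|v-\bar v|^2+\tau}} .
\]
Each entry of $\bar v$ is the mean of the entries of $v$, and $\tau\geq0$ is any fixed constant.

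\subsection{Generalized transformers}
Let $\{\eta_j\}$ be a locally finite continuous partition of unity on $X$, subordinate to an open covering $\{U_j\}$, and let a transformer $W_j$ be given for each $U_j$. The associated \emph{generalized transformer} is
\[
\mathcal W_y(\mathbf x)=\sum_j\eta_j(y)\,W_j(\mathbf x),\qquad y\in X.
\]
As in Lemma~3.5 and Theorem~3.6 of \cite{ZB}, the tokens are the points $x_i$. Tokens made of sampled values of $y$ are treated in Remark~\ref{rmk:tokens}.

\section{Universal Approximation for Generalized Transformers}\label{sec:transformer}

We first approximate a single function, and then let that function vary with the input.

\begin{lem}\label{lem:one}
Let $f\in C([a,b])$ and $\delta>0$. There are a continuous function $w$ with $\|f-w\|_\infty<\delta$, and a one-layer transformer $W$ without positional encoding, such that $W^i(\mathbf x)=w(x_i)$ for sequences $\mathbf x$ of every length.
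\end{lem}

\begin{proof}
Choose nodes $a=s_0<\cdots<s_m=b$ so that $f$ oscillates by less than $\delta$ on each $[s_j,s_{j+1}]$. It suffices to realize a continuous $w$ that equals $f$ at the nodes and is monotone between consecutive nodes, since on each subinterval $w$ then stays between the minimum and the maximum of $f$. We set $W^O=0$, so that $W$ applies one and the same function to every token.

Suppose that $N$ is the identity. On $[a,b]$, the polygonal interpolant of $f$ is
\begin{equation}\label{eq:hinge}
g(x)=f(a)+\sum_{j=0}^{m-1}c_j(x-s_j)_+,
\end{equation}
where $c_0$ is its first slope and $c_j$, for $j\geq1$, is its change of slope at $s_j$. Since $v=v_+-(-v)_+$, the map $F(v)=g(v)-v$ is a feedforward network. Taking $d=1$ and $E=R=\mathrm{id}$ gives $w=g$.

If $N$ is layer normalization, take $d=4$ and $E(x)=(x,-x,1,-1)$. The first entry of $N(E(x))$ is
\[
\psi(x)=\frac{\sqrt2\,x}{\sqrt{x^2+1+2\tau}},
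\]
an increasing homeomorphism of $\mathbb R$ onto $(-\sqrt2,\sqrt2)$. Fix $M>\|f\|_\infty$, and now let $g$ be the polygonal function with nodes $\psi(s_j)$ and values $\psi^{-1}(f(s_j)/M)$, written with hinges as in \eqref{eq:hinge}. As $E$ is affine, $F(v)=E(g(v^1))-v$ is again a feedforward network. With $R(v)=Mv^1$ we obtain $w=M\,\psi\circ g\circ\psi$, which equals $f$ at each $s_j$ and is monotone on each $[s_j,s_{j+1}]$.
\end{proof}

The following statement contains \cite[Theorem~3.6]{ZB}.

\begin{thm}\label{thm:main}
Let $T$ be a Urysohn operator with continuous kernel, let $\mathbb K\subset C^{k,\alpha}([a,b])$ be compact, and let $\epsilon>0$. There is a generalized transformer $\mathcal W$, made of finitely many one-layer transformers without positional encoding, such that
\begin{equation}\label{eq:main}
\left(\sum_{i=1}^n\int_\Omega\big|T^i(y)(\mathbf x)-\mathcal W^i_y(\mathbf x)\big|^p\,d\mathbf x\right)^{\frac1p}<\epsilon
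\end{equation}
for every $y\in\mathbb K$, every $p\geq1$, and every discretization of $[a,b]$.
\end{thm}

\begin{proof}
We may assume that $\mathbb K$ is nonempty. Put $L=b-a$ and $\delta=\epsilon e^{-L}$. Convergence in $X$ implies uniform convergence, and $G$ is uniformly continuous on bounded sets, so $T$ is a continuous map from $X$ to $C([a,b])$.

For each $u\in\mathbb K$, Lemma~\ref{lem:one} applied to $T(u)$ gives a function $w_u$ and a transformer $W_u$. By continuity there is $r_u>0$ with $\|T(y)-w_u\|_\infty<\delta$ for all $y\in B(u,2r_u)$. Choose a finite set $S\subset \mathbb K$ such that the balls $B(u,r_u)$, $u\in S$, cover $\mathbb K$. The continuous nonnegative functions
\[
\mu_u(y)=\big(r_u-\|y-u\|_X\big)_+\quad(u\in S),\qquad \mu_*(y)=\operatorname{dist}(y,\mathbb K)
\]
have no common zero. Dividing them by their sum gives a partition of unity $\{\eta_u\}_{u\in S}\cup\{\eta_*\}$ on $X$, subordinate to the balls $B(u,2r_u)$ and $X$. Let $\mathcal W_y=\sum_{u\in S}\eta_u(y)W_u$, the weight $\eta_*$ being assigned to the zero transformer.

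Let $y\in\mathbb K$. Then $\eta_*(y)=0$, and $\eta_u(y)>0$ only if $y\in B(u,r_u)$. Hence, for all $i$ and all $\mathbf x\in[a,b]^n$,
\begin{equation}\label{eq:uniform}
\big|T^i(y)(\mathbf x)-\mathcal W^i_y(\mathbf x)\big|\leq\sum_{u\in S}\eta_u(y)\,\|T(y)-w_u\|_\infty<\delta .
\end{equation}
The inequality of arithmetic and geometric means gives $n|\Omega|\leq n(L/n)^n\leq L^n/n!\leq e^L$. The left side of \eqref{eq:main} is therefore less than $\delta e^{L/p}\leq\epsilon$.
\end{proof}

\begin{rmk}
The order of the quantifiers matters. Since $n|\Omega|\leq L^n/n!\to0$, for one fixed $p$ even $\mathcal W=0$ satisfies \eqref{eq:main} when $n$ is large. Our proof does not rely on this decay: \eqref{eq:uniform} bounds the error at every point, and so also excludes the error spikes discussed in \cite[Remark~3.8]{ZB}. Conversely, if one model satisfies \eqref{eq:main} for all $p$, then letting $p\to\infty$ shows that its error is at most $\epsilon$ everywhere on $\Omega$.
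\end{rmk}

\begin{rmk}\label{rmk:tokens}
The preliminaries of \cite{ZB} describe two variants of the setting, and the proof covers both. First, $T^i$ denotes a quadrature sum in \cite[Section~2.1]{ZB}. Any fixed quadrature defines a continuous map $X\to C([a,b])$, which is all that we used about $T$.

Second, in \cite[Section~2.4]{ZB} the tokens are sampled values of $y$, and positional encoding is allowed. If the tokens are the pairs $(x_i,y(x_i))$, let the embedding ignore the second entry. If they are the values alone, apply Theorem~\ref{thm:main} with $\epsilon/2$, and choose a discretization on whose subintervals each of the finitely many $w_u$ oscillates by less than $\delta$. Replace the embedding $E$ by zero and use the positional encoding $\mathbf p_i=E(t_i)$. Then $W_u$ outputs $w_u(t_i)$ instead of $w_u(x_i)$, so \eqref{eq:uniform} holds on $\Omega$ with $2\delta$, and \eqref{eq:main} follows for this discretization and all $p$.

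In the last case positional encoding cannot be omitted. Take $G(z,x,t)=x$ on $[0,1]$ and $y=0$. All tokens are zero, so without positional encoding all outputs equal one constant. Since $T(y)(x)=x$, the maximal error on $\Omega$ is at least $1/2$.
\end{rmk}

Compactness served only to make the partition of unity finite and explicit. It can be dropped by using a standard consequence of Stone's theorem: every open covering of a metric space has a locally finite continuous partition of unity subordinate to it \cite{Sto,Dug}.

\begin{thm}\label{thm:global}
Let $Z$ be a metric space, let $Y$ be $C([a,b])$ or $L^q([a,b])$ with $1\leq q<\infty$, and let $T:Z\to Y$ be continuous. For every $\epsilon>0$ there is a generalized transformer on $Z$, without positional encoding, of the form $\mathcal W^i_y(\mathbf x)=h_y(x_i)$, such that $\|T(y)-h_y\|_Y<\epsilon$ for all $y\in Z$.
\end{thm}

\begin{proof}
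The functions $w$ of Lemma~\ref{lem:one} are dense in $C([a,b])$, hence in $Y$. The open sets $U_w=\{y:\|T(y)-w\|_Y<\epsilon\}$ therefore cover $Z$. Take a locally finite partition of unity $\{\eta_w\}$ subordinate to them, and attach to $U_w$ a transformer realizing $w$. Then $h_y=\sum_w\eta_w(y)w$ is a finite convex combination of points of the open $\epsilon$-ball about $T(y)$, so it lies in that ball.
\end{proof}

\section{Further perspectives}\label{sec:fp}

In \cite[Section~5]{ZB} it is asked when transformers approximate integral operators between Lebesgue spaces. For generalized transformers whose tokens are the points $x_i$, Theorem~\ref{thm:global} shows that continuity of the operator suffices when the target exponent is finite.

Both here and in the proof in \cite{ZB}, the input function enters only through the partition of unity, and each transformer stores one output function. This is why attention can be set to zero, and it shows that the universality in question is due to the partition of unity. Approximation by a single transformer that reads the input function, as in \cite{Cal,Graph}, is a different problem, and we do not claim to simplify those results. Nor do we claim efficiency: the number of transformers in Theorem~\ref{thm:main} is the size of a covering of $\mathbb K$, which can be very large.

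\begin{thebibliography}{99}

\bibitem{Cal} E. Calvello, N. B. Kovachki, M. E. Levine and A. M. Stuart, \emph{Continuum attention for neural operators}, J. Mach. Learn. Res. \textbf{26} (2025), no.~300, 1--52.

\bibitem{CC} T. Chen and H. Chen, \emph{Universal approximation to nonlinear operators by neural networks with arbitrary activation functions and its application to dynamical systems}, IEEE Trans. Neural Networks \textbf{6} (1995), 911--917.

\bibitem{Dug} J. Dugundji, \emph{Topology}, Allyn and Bacon, 1966.

\bibitem{FHP} T. Furuya, M. V. de Hoop and G. Peyr\'e, \emph{Transformers are universal in-context learners}, ICLR 2025, arXiv:2408.01367.

\bibitem{Graph} T. Furuya, D. Mis, I. Dokmani\'c, M. V. de Hoop and M. Lassas, \emph{Function graph transformers universally approximate operators between function spaces}, arXiv:2605.17968.

\bibitem{Hor} L. Horbatko, \emph{Sessa: Selective state space attention}, arXiv:2604.18580.

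\bibitem{Jiao} Y. Jiao, Y. Lai, D. Sun, Y. Wang and B. Yan, \emph{Approximation bounds for transformer networks with application to regression}, arXiv:2504.12175.

\bibitem{Kra} A. Kratsios, T. Furuya, A. Lara, M. Lassas and M. de Hoop, \emph{Mixtures of neural operators reduce active complexity in operator learning}, arXiv:2404.09101.

\bibitem{Leb} H. Lebesgue, \emph{Sur l'approximation des fonctions}, Bull. Sci. Math. \textbf{22} (1898), 278--287.

\bibitem{LS} J. Leray and J. Schauder, \emph{Topologie et \'equations fonctionnelles}, Ann. Sci. \'Ecole Norm. Sup. \textbf{51} (1934), 45--78.

\bibitem{Lu} L. Lu, P. Jin, G. Pang, Z. Zhang and G. E. Karniadakis, \emph{Learning nonlinear operators via DeepONet based on the universal approximation theorem of operators}, Nat. Mach. Intell. \textbf{3} (2021), 218--229.

\bibitem{Shih} B. Shih, A. Peyvan, Z. Zhang and G. E. Karniadakis, \emph{Transformers as neural operators for solutions of differential equations with finite regularity}, arXiv:2405.19166.

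\bibitem{Sto} A. H. Stone, \emph{Paracompactness and product spaces}, Bull. Amer. Math. Soc. \textbf{54} (1948), 977--982.

\bibitem{Vas} A. Vaswani et al., \emph{Attention is all you need}, Advances in Neural Information Processing Systems \textbf{30} (2017).

\bibitem{Yun} C. Yun, S. Bhojanapalli, A. S. Rawat, S. J. Reddi and S. Kumar, \emph{Are transformers universal approximators of sequence-to-sequence functions?}, ICLR 2020, arXiv:1912.10077.

\bibitem{Z} E. Zappala, \emph{Projection methods for operator learning and universal approximation}, arXiv:2406.12264.

\bibitem{ZB} E. Zappala and M. Bagherian, \emph{Universal approximation of operators with transformers and neural integral operators}, arXiv:2409.00841.

\end{thebibliography}

\end{document}
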